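# Faster Exact Algorithms for the Two-Median Problem on Manhattan Meshes

Claude

*Autonomous unpublished manuscript*

We study the weighted two-median problem under the Manhattan ($L_1$) metric on a mesh in which $m$ columns, $n$ rows ($m\ge n$) and $r$ vertices carry requests. For arbitrary spacing and nonnegative real weights, we give a deterministic exact algorithm with $O(\min\{m^2,nr\}\log m)$ time and $O(r)$ space. This never exceeds the $O(mn^2\log m)$ bound of Golin and Zhang, and is smaller by a factor of $n$ when $m=\Theta(n)$. The bounds coincide only when $m=\Omega(n^2)$ and $r=\Theta(mn)$, and for that case we give a variant with $O(mn^2+mn\log m)$ time. For a uniform $M\times N$ mesh we obtain $O(MN)$ time in the worst case. We also show that the largest possible number of isolated optimal solutions has order $\min\{m^2,nr\}$.

**Keywords:** two-median; mesh; rectilinear facility location; range selection

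## 1. INTRODUCTION

An instance of the *$k$-median* problem is a set of weighted customers in a metric space. One must place $k$ service centers so that the total weighted distance from the customers to their nearest centers is smallest. The general problem is NP-hard, so exact algorithms have been developed for special spaces and for small $k$. Polynomial algorithms are known for lines [8] and trees [11]. The case $k=2$ has been treated separately on trees [5] and in the Euclidean plane [3].

This article concerns $k=2$ on a mesh with the Manhattan metric. Lau, Cheng and Tse [9] posed the problem as a model for placing servers in a mesh-connected computer, and solved it in $O(mn^2r)$ time. Tse and Lau [12] gave a 1.5-approximation in $O(m^2+r\log r)$ time.

To our knowledge, the best published exact bounds are those of Golin and Zhang [7]. They state $O(mn^2\log m)$ time and $O(r)$ space for arbitrary meshes. For uniform $M\times N$ meshes they obtain $O(MN^2)$ time in the worst case, and $O(MN\log N)$ time with high probability for suitable random weights. The related problem with unit weights and prescribed cluster sizes was solved in $O(r^2\log r)$ time by Lin, Bertoni and Goldwurm [10].

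We prove the following deterministic worst-case bounds.

| Mesh | Time | Space | |
|---|---|---|---|
| arbitrary | $O(\min\{m^2,nr\}\log m)$ | $O(r)$ | Theorem 1 |
| arbitrary | $O(mn^2+mn\log m)$ | $O(mn)$ | Theorem 2 |
| uniform | $O(MN)$ | $O(MN)$ | Theorem 3 |

Theorem 1 is the main result. On a full $n\times n$ mesh it lowers the time from $O(n^3\log n)$ to $O(n^2\log n)$, which is within a logarithmic factor of the input size. Theorem 2 is meant for thin dense meshes, where Theorem 1 only matches [7]. Theorem 3 is linear in the size of the mesh.

Our starting point is the observation of [9] that only linearly many pairs of columns can hold the medians, when the medians are farther apart horizontally than vertically. Golin and Zhang prune the possible rows by a median condition and analyze this for random weights.

To prune in the worst case, we write the median conditions as three intervals that must contain a common number. The endpoint nearest to that number determines a one-parameter family of few candidates, which includes the solution. A second enumeration, used for thin meshes, applies the same idea to the column or diagonal of requests nearest to the bisector.

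Section 2 derives the optimality conditions. Sections 3 and 4 treat nonuniform and uniform meshes. Section 5 shows that our bound on the number of candidates is tight and relates the problem to $(\min,+)$-convolution. Section 6 supplies the range query routines.

### 1.1. The Parameters

An $M\times N$ *mesh*, $M\ge N$, is the product of $M$ real column coordinates and $N$ real row coordinates. It is *uniform* if all gaps between consecutive columns and between consecutive rows are equal. The input lists $r\ge2$ distinct vertices, the *requests*, with positive real weights $w(u)$ of total $W$.

The requests occupy $m$ columns and $n$ rows. When using these parameters we name the axes so that $m\ge n$. Thus $m\le r\le mn$ and $\log r=O(\log m)$. Let $D\le r$ be the larger of the numbers of distinct values of $x+y$ and of $x-y$ over the requests. Arithmetic and comparisons on reals take unit time.

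### 1.2. Problem Definitions

Let $d$ denote the $L_1$ distance. The *cost* of a pair of points $s_1=(a_1,b_1)$, $s_2=(a_2,b_2)$ is
$$\sum_u w(u)\min\{d(u,s_1),d(u,s_2)\}.$$
We seek a pair of mesh vertices of minimum cost. A pair is *optimal* if it has minimum cost among all pairs of points in the plane. By Lemma 1 the two minima agree. An optimal pair is *isolated* if some neighborhood of it contains no other optimal pair.

A *nearest assignment* sends each request to a nearest member of the pair, and so divides the requests into two *parts*. We write, for example, $w(x\le p,\ y<b)$ for the weight of the requests satisfying the listed conditions. The *moments* of a set of requests are the sums of $w$, $wx$ and $wy$ over it.

## 2. PRELIMINARIES

### 2.1. The One-Median Problem

A point is an optimal one-median of a nonempty set of requests exactly when each of its coordinates is a weighted median, meaning that at most half the weight lies strictly on either side [9, Lemma 3.1]. These points form a possibly degenerate rectangle, whose lower left corner we call the *lower median*. Its $x$-coordinate is the least $a$ such that at least half the weight has $x\le a$, and likewise for $y$. Its column and its row therefore each contain a request of the set.

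Call a pair *canonical* if, in every nearest assignment, both parts are nonempty and each $s_i$ is the lower median of its part.

**Lemma 1.** *Some optimal pair is canonical, and hence consists of mesh vertices. Every isolated optimal pair is canonical.*

**Proof.** Take any pair and a nearest assignment. Replace each point by the lower median of its part, or by any request if its part is empty. This does not increase the cost. So the minimum is attained among the finitely many pairs on occupied rows and columns. Among these optimal pairs choose one minimizing $a_1+b_1+a_2+b_2$.

In a nearest assignment for any optimal pair, both parts are nonempty. Otherwise the idle point could move to a request of positive cost. Each point is also an optimal one-median of its part. If it is not the lower median, moving it along the segment to the lower median preserves optimality and decreases the coordinate sum. This is impossible for the chosen pair and for an isolated pair. ∎

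### 2.2. The Partition and Its Cost

We work on four *copies* of the input, obtained by optionally exchanging $x$ and $y$ and then optionally replacing $y$ by $-y$. In a given copy, denote the occupied columns by $x_1<\dots<x_{m'}$ and the occupied rows by $y_1<\dots<y_{n'}$. Thus $(m',n')$ is $(m,n)$ or $(n,m)$. Put $x_0=y_0=-\infty$ and $x_{m'+1}=+\infty$.

A pair is in *normal position* if $0\le b_2-b_1\le a_2-a_1$. For such a pair define
$$c=\tfrac12(a_1+a_2+b_1+b_2),\qquad p=c-b_1,\qquad q=c-b_2 .$$
Then $a_1\le q\le p\le a_2$ and $p+q=a_1+a_2$. Let $L$ be the set of requests in
$$\{x\le q\}\cup\{q<x\le p,\ x+y\le c\},\tag{1}$$
and let $R$ be the set of remaining requests. The region (1) is bounded by the three-piece bisector of [7, Lemma 3]. It agrees with $\{x\le p\}$ where $y\le b_1$, with $\{x+y\le c\}$ where $b_1\le y\le b_2$, and with $\{x\le q\}$ where $y\ge b_2$.

**Lemma 2.** *For a pair in normal position, $(L,R)$ is a nearest assignment. The cost is computable in constant time from the moments of $L$, $R$ and*
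$$\{x<a_1\},\quad\{x>a_2\},\quad\{x\le p,\ y<b_1\},\quad\{x>q,\ y>b_2\}.$$

**Proof.** For $u=(x,y)$, let $\bar x$ be the point of $[a_1,a_2]$ nearest to $x$, and $\bar y$ the point of $[b_1,b_2]$ nearest to $y$. Then
$$d(u,s_1)-d(u,s_2)=2(\bar x+\bar y-c),$$
and $u\in L$ exactly when $x\le c-\bar y$. Since $c-\bar y\in[a_1,a_2]$, we have $\bar x\le c-\bar y$ on $L$ and $\bar x\ge c-\bar y$ on $R$. This proves the first claim.

Using $|t|=t+2\max\{-t,0\}$, the two parts cost
$$\sum_{L}w\,(x+y-a_1-b_1)+2\sum_{x<a_1}w\,(a_1-x)+2\sum_{x\le p,\ y<b_1}w\,(b_1-y)$$
and
$$\sum_{R}w\,(a_2+b_2-x-y)+2\sum_{x>a_2}w\,(x-a_2)+2\sum_{x>q,\ y>b_2}w\,(y-b_2).\qquad ∎$$

### 2.3. Balanced Pairs

Each $z\in(0,W/2]$ determines unique columns $a_1,a_2$ with
$$w(x<a_1)<z\le w(x\le a_1),\qquad w(x<a_2)<W/2+z\le w(x\le a_2).\tag{2}$$
Both columns are nondecreasing in $z$, so fewer than $2m'$ *column-pairs* arise. They are the candidate column-pairs of [9], with ties resolved. Number them in order, and let the $g$th one correspond to $z\in(\omega_{g-1},\omega_g]$, where $0=\omega_0<\omega_1<\cdots$. One scan of the column weights finds them all.

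For $0\le i,j\le n'$ define
$$\begin{aligned}
U_i(v)&=w(x\le v,\ y\le y_i),\\
V_j(v)&=W/2-w(x>v,\ y>y_j),\\
T_{i,j}(v)&=W/2-w(y>y_i,\ x+y\le v)-w(y>y_j,\ x+y>v).
\end{aligned}$$
These quantities are nondecreasing in their indices.

**Definition 1.** *Consider a pair in normal position such that $(a_1,a_2)$ is the $g$th column-pair, $b_1=y_i$ and $b_2=y_j$. Put $\omega=w(L)/2$. The pair is **balanced** if each of the intervals*
$$J_0=[\omega_{g-1},\omega_g],\qquad J_1=[U_{i-1}(p),U_i(p)],\qquad J_2=[V_{j-1}(q),V_j(q)]$$
*has positive length and contains $\omega$, and $\omega\ne\omega_{g-1}$.*

**Lemma 3.** *Every canonical pair, suitably labeled, is balanced in one of the four copies.*

**Proof.** Exchange the axes and the labels as needed to obtain $|b_2-b_1|\le a_2-a_1$. The pair remains canonical. Then reflect $y$ if $b_1>b_2$. In every nearest assignment, $a_1,a_2$ are still the lower weighted medians of their parts. Also, $b_1,b_2$ are still weighted medians, and their rows contain requests of the respective parts. We apply these facts to $(L,R)$, whose weights are $2\omega$ and $W-2\omega$.

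All requests with $x\le a_1$ belong to $L$, which gives the first half of (2) for $z=\omega$. All requests with $x>a_2$ belong to $R$, so
$$w(x>a_2)\le W/2-\omega<w(x\ge a_2).$$
This is the second half of (2).

The median conditions for $b_1$ and $b_2$ read
$$w(x\le p,\ y<b_1)\le\omega\le w(x\le p,\ y\le b_1),$$
$$w(x>q,\ y>b_2)\le W/2-\omega\le w(x>q,\ y\ge b_2).$$
They say that $\omega\in J_1\cap J_2$. The length of $J_1$ is the weight of $L$ in row $b_1$, and the length of $J_2$ is the weight of $R$ in row $b_2$. Both are positive. ∎

By Lemmas 1 and 3, it suffices to evaluate, in each copy, a list of vertex pairs that includes all balanced pairs. Entries with an index out of range, or not in normal position, are discarded. The next identity links the two rows through the diagonal part of the bisector.

**Lemma 4.** *For a balanced pair, and for all $i'\in\{i-1,i\}$ and $j'\in\{j-1,j\}$,*
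$$T_{i',j'}(c)=U_{i'}(p)+V_{j'}(q)-2\omega.\tag{3}$$

**Proof.** Cutting $L$ at the two rows gives
$$2\omega=U_{i-1}(p)+\big[w(b_1\le y\le b_2,\ x+y\le c)+w(y>b_2)\big]-\big(W/2-V_j(q)\big).$$
The bracket equals $W/2-T_{i-1,j}(c)$, which proves (3) for $(i-1,j)$.

Replacing $i-1$ by $i$ raises both sides of (3) by $w(y=b_1,\ x\le p)$, because $p+b_1=c$. Replacing $j$ by $j-1$ lowers both sides by $w(y=b_2,\ x>q)$, because $q+b_2=c$. Neither change depends on the other index. ∎

### 2.4. Queries

A *slab* is the set of requests whose $x$-coordinate, or whose $y$-coordinate, lies in a given interval. A *key* is one of $x$, $y$ and $x+y$. Given a slab and a key, let $F(v)$ be the weight of the requests in the slab with key at most $v$. We use two kinds of query.

- A *sum query* returns the moments of the requests in the slab with key at most $v$, or with key less than $v$.
- A *select query* returns the least $v$ with $F(v)\ge t$, or the least $v$ with $F(v)>t$. The answer is $-\infty$ if the inequality always holds and $+\infty$ if it never does.

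Lemma 10 answers any batch of $O(r)$ queries in $O(r\log m)$ time and $O(r)$ space. By (1) and Lemma 2, evaluating a pair takes $O(1)$ sum queries.

## 3. ALGORITHMS FOR NONUNIFORM MESHES

A *test* is a function of a real variable $z$ of the form $C\pm z$ or $C\pm F(C'\pm z)$, where $C,C'$ are constants and $F$ is as in Section 2.4. The functions $U_i$ and $V_j$ are tests. So is $T_{i,j}$, because
$$T_{i,j}(v)=W/2-w(y>y_j)+\big[w(y>y_j,\ x+y\le v)-w(y>y_i,\ x+y\le v)\big],$$
and the bracket is $\pm F(v)$ for the slab between $y_i$ and $y_j$. The constants come from prefix sums of the row weights.

A *ladder* is a sequence of tests with $\phi_0\le\phi_1\le\cdots$ pointwise. An index $j$ is a *crossing* at $z$ if
$$\phi_{j-1}(z)\le0\le\phi_j(z)\quad\text{and}\quad\phi_{j-1}(z)<\phi_j(z).$$

**Lemma 5.** *Given two ladders with $s$ tests in total, we can list $O(s)$ index pairs that include every $(j,j')$ such that $j$ and $j'$ are crossings of the respective ladders at a common $z$. This takes $O(s)$ nonadaptive select queries, $O(s\log s)$ further time and $O(s)$ space.*

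**Proof.** Each test is monotone, so its sign changes at most twice. At most two select queries determine its sign on the whole line. The resulting breakpoints cut the line into $O(s)$ points and open intervals, on each of which all signs are constant. We sweep these pieces in order, maintaining for each ladder the number of negative tests and the number of nonpositive tests.

A crossing $j$ equals the first count if $\phi_{j-1}(z)<0$. Otherwise $\phi_j(z)>0$, and $j$ equals the second count. Hence four index pairs per piece suffice. ∎

Our algorithms consist of independent *jobs*. A job of size $s$ applies Lemma 5 to $s=O(r)$ tests, converts the output to $O(s)$ vertex pairs, and evaluates them. It uses $O(1)$ rounds of $O(s)$ queries, $O(s\log m)$ other time and $O(s)$ space.

We run jobs in groups of total size $\Theta(r)$, with the last group possibly smaller. Each round of a group is answered as one batch, and only the cheapest pair is retained. Jobs of total size $s^*$ thus take
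$$O((s^*+r)\log m)\text{ time and }O(r)\text{ space}.\tag{4}$$

**Lemma 6.** *A list of $O(n'(m'+n'))$ pairs containing all balanced pairs can be generated and evaluated in $O(n'(m'+n')\log m)$ time and $O(r)$ space.*

**Proof.** Consider a balanced pair with indices $g,i,j$. Among the six endpoints of $J_0,J_1,J_2$, let $e$ be one nearest to $\omega$. Each of the three intervals contains $\omega$ and extends at least $|e-\omega|$ on both sides of it. Therefore
$$e\in J_0\cap J_1\cap J_2\qquad\text{and}\qquad 2\omega-e\in J_0\cap J_1\cap J_2.\tag{5}$$
There are three cases. In each, $\nu$ indexes the tests of a ladder.

*Case 1: $e=\omega_{g'}$ with $g'\in\{g-1,g\}$.* For each choice of $(g,g')$, which fixes $a_1,a_2$, create a job with the ladders
$$U_\nu(z)-\omega_{g'}\qquad\text{and}\qquad V_\nu(a_1+a_2-z)-\omega_{g'}.$$
By (5), the job for the correct choice has crossings $i$ and $j$ at $z=p$. There are $O(m')$ jobs, each of size $O(n')$.

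*Case 2: $e=U_{i'}(p)$ with $i'\in\{i-1,i\}$.* For each choice of $(i,i')$, use the ladders
$$\omega_\nu-U_{i'}(z)\qquad\text{and}\qquad T_{i',\nu}(z+y_i).$$
At $z=p$, the first has crossing $g$ because $e\in J_0$. By (3), the tests $\nu=j-1,j$ of the second take the values $V_\nu(q)-(2\omega-e)$. Since $2\omega-e\in J_2$, it has crossing $j$. There are $O(n')$ jobs, each of size $O(m'+n')$.

*Case 3: $e=V_{j'}(q)$ with $j'\in\{j-1,j\}$.* For each choice of $(j,j')$, use the ladders
$$\omega_\nu-V_{j'}(z)\qquad\text{and}\qquad T_{\nu,j'}(z+y_j).$$
At $z=q$, the first has crossing $g$. The tests $\nu=i-1,i$ of the second take the values $U_\nu(p)-(2\omega-e)$, so it has crossing $i$. The sizes are as in Case 2.

In every case some job outputs $(g,i,j)$. The bounds follow from (4) and $r\le m'n'$. ∎

Lemma 6 already gives $O(m^2\log m)$ time on all four copies. For copies with few columns and many rows, we also give an enumeration of partitions. Enumerating partitions is a familiar approach to two-clustering [3, 10]. Here the balance conditions limit how many must be examined.

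**Lemma 7.** *A list of $O(m'(m'+n'+D))$ pairs containing all balanced pairs can be generated and evaluated in $O(m'(m'+n'+D)\log m)$ time and $O(r)$ space.*

**Proof.** Let $X$ be the set of occupied columns and $Z$ the set of values of $x+y$ over the requests, so $|Z|\le D$. The *rank* of a number in a set is the number of elements not exceeding it. The *signature* of a pair consists of the ranks of $p$ and $q$ in $X$ and the rank of $c$ in $Z$.

*Recovering a pair from its signature.* The signature determines $L$. Sum queries then give $\omega$, and a binary search gives $g$. The signature also determines all the values $U_\nu(p)$ and $V_\nu(q)$. For a balanced pair, $i$ is either the least index with $U_i(p)\ge\omega$ or the least with $U_i(p)>\omega$. The same holds for $j$ and $V_j(q)$. Four select queries, on vertical slabs with key $y$, find these indices. So each signature yields at most four pairs, and it remains to list the signatures.

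*Locating a rank.* We use the following fact about a finite set $Y\subset\mathbb R$:
$$\text{if } |v^*-v|\le\operatorname{dist}(v,Y),\text{ the rank of $v$ in $Y$ is } |\{t\in Y:t<v^*\}|\text{ or }|\{t\in Y:t\le v^*\}|.\tag{6}$$
It holds because the closed segment between $v$ and $v^*$ contains no element of $Y$ other than possibly $v^*$.

Consider a balanced pair and put
$$\delta=\min\{\operatorname{dist}(p,X),\ \operatorname{dist}(q,X),\ \operatorname{dist}(c,Z)\}.$$
By (6), knowing any one of $p,q,c$ to within $\delta$ leaves at most two choices for its rank.

*Case 1: $|p^*-p|=\delta$ for some $p^*\in X$.* Create a job for each $p^*\in X$ and each of the two choices for the rank of $p$. It computes all $U_\nu(p)$ by sum queries and uses the ladders
$$\omega_\nu-z\qquad\text{and}\qquad U_\nu(p)-z.$$
For the correct choice, they have crossings $g$ and $i$ at $z=\omega$. These indices give $a_1,a_2,b_1$. The numbers $a_1+a_2-p^*$ and $p^*+b_1$ are then within $\delta$ of $q$ and $c$. By (6), binary searches give at most four signatures per index pair. There are $O(m')$ jobs, each of size $O(m'+n')$.

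*Case 2: $|q^*-q|=\delta$ for some $q^*\in X$.* Proceed in the same way with the ladders $\omega_\nu-z$ and $V_\nu(q)-z$. They give $a_1,a_2,b_2$, and the numbers $a_1+a_2-q^*$ and $q^*+b_2$ are within $\delta$ of $p$ and $c$.

*Case 3: $|c^*-c|=\delta$ for some $c^*\in Z$.* Create a job for each $c^*\in Z$ and each of the two choices for the rank of $c$. This fixes the set $\Delta$ of requests with $x+y\le c$, and its complement $\bar\Delta$. For $0\le\nu\le m'+1$, compute by sum queries
$$G_\nu=w(\Delta,\ y\ge c^*-x_\nu),\qquad H_\nu=w(\bar\Delta,\ y\ge c^*-x_\nu).$$
Use the ladders $G_\nu-z$ and $H_\nu-W/2+z$.

For the correct choice, define $\mu$ and $\mu'$ by
$$x_{\mu-1}<c^*-b_1\le x_\mu,\qquad x_{\mu'-1}<c^*-b_2\le x_{\mu'}.$$
We claim that they are crossings at $z=w(\Delta,\ y>b_1)+U_i(p)-\omega$. By (3) for $(i,j)$,
$$W/2-z=w(\bar\Delta,\ y>b_2)+V_j(q)-\omega.$$
The intervals $J_1$ and $J_2$ contain $\omega$ and have lengths $w(\Delta,\ y=b_1)>0$ and $w(\bar\Delta,\ y=b_2)>0$. Hence
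$$G_{\mu-1}\le w(\Delta,\ y>b_1)\le z\le w(\Delta,\ y\ge b_1)\le G_\mu,$$
$$H_{\mu'-1}\le w(\bar\Delta,\ y>b_2)\le W/2-z\le w(\bar\Delta,\ y\ge b_2)\le H_{\mu'},$$
and in each line the two ends differ. This proves the claim.

Now $c^*-b_1$ and $c^*-b_2$ are within $\delta$ of $p$ and $q$. By (6), the rank of $p$ is $\mu-1$ or $\mu$, and the rank of $q$ is $\mu'-1$ or $\mu'$. Again there are at most four signatures per index pair. This case has $O(D)$ jobs, each of size $O(m')$.

Adding the three cases and applying (4) proves the lemma. ∎

**Theorem 1.** *On an arbitrary mesh with $m\ge n$, an optimal two-median can be found deterministically in $O(r)$ space and in time*
$$O\big((mn+\min\{m^2,nD\})\log m\big).$$
*In particular, the time is $O(\min\{m^2,nr\}\log m)$.*

**Proof.** On the two copies with $(m',n')=(m,n)$, Lemma 6 takes $O(mn\log m)$ time. On the other two, Lemma 6 takes $O(m^2\log m)$ time and Lemma 7 takes $O((mn+nD)\log m)$ time. We use whichever bound is smaller. By Lemmas 1 and 3, the cheapest pair found is optimal. The last assertion follows from $D\le r$ and $mn\le\min\{m^2,nr\}$. ∎

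If $m=\Omega(n^2)$ and $r=\Theta(mn)$, the bound in Theorem 1 can still be $O(mn^2\log m)$. In that case tables of size $O(mn)$ fit in $O(r)$ space, and they remove the logarithm from the $mn^2$ term.

**Theorem 2.** *On an arbitrary mesh with $m\ge n$, an optimal two-median can be found deterministically in $O(mn^2+mn\log m)$ time and $O(mn)$ space.*

**Proof.** Use Lemma 6 on the copies with $(m',n')=(m,n)$ and Lemma 7 on those with $(m',n')=(n,m)$. Everything except Case 3 of Lemma 7 takes $O(mn\log m)$ time. We implement that case without queries.

Tabulate the moments of all quadrants $\{x\le x_\nu,\ y\le y_i\}$. Process the jobs in increasing order of $c^*$, and then of the rank of $c$, so that $\Delta$ only grows. Maintain the moments of $\Delta$ in each column, and recompute their prefix sums in $O(n)$ time per job. For each column $x_\nu$, a pointer tracks the position of $c^*-x_\nu$ among the rows. These pointers make $O(mn)$ moves in total.

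The set $\Delta$ contains all requests with $x+y<c^*$ and none with $x+y>c^*$. Therefore
$$G_\nu=w(\Delta,\ x\le x_\nu)-w(x\le x_\nu,\ y<c^*-x_\nu),\qquad H_\nu=w(y\ge c^*-x_\nu)-G_\nu.$$
Both lists are thus available in sorted order in $O(n)$ time, and merging replaces the sorting in Lemma 5. For each signature, the moments of $L$ take constant time by (1).

Fix the ranks of $p$ and $q$. Then $\omega$ is nondecreasing from job to job, while the lists $\omega_\nu$, $U_\nu(p)$ and $V_\nu(q)$ stay fixed. So the five searches that recover pairs from a signature can use pointers that only advance. We keep separate pointers for each of the $O(n^2)$ choices of the two ranks, for $O(mn^2)$ moves in total.

A recovered pair is kept only if it has the signature from which it was recovered. This check takes constant time, and so does the evaluation by Lemma 2. The total for Case 3 is $O(nD+mn^2)=O(mn^2)$. ∎

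## 4. ALGORITHMS FOR UNIFORM MESHES

Here we retain empty rows and columns. After scaling and translating, a copy of the mesh is $\{1,\dots,M'\}\times\{1,\dots,N'\}$, where $(M',N')$ is $(M,N)$ or $(N,M)$.

**Lemma 8.** *In a copy of a uniform mesh, a list of $O(MN)$ pairs containing all balanced pairs can be generated in $O(MN)$ time.*

**Proof.** First tabulate all quadrant weights and compute the column-pairs. Their sums $a_1+a_2$ are strictly increasing integers, so we store them in an array indexed by the sum.

For a pair in normal position, $2p$ is an integer in $[2,2M']$, and
$$0\le b_2-b_1=2p-a_1-a_2<N.\tag{7}$$
The last inequality holds because $b_2-b_1<N'$ and $b_2-b_1\le a_2-a_1<M'$.

Fix $p$. At most $N$ column-pairs satisfy (7), and the array gives their intervals $J_0$ in order in $O(N)$ time. In $O(N')$ time we also list, in order of the row $b$, those intervals
$$[\,w(x\le p,\ y<b),\ w(x\le p,\ y\le b)\,]$$
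that have positive length. Within each of these two families the interiors are disjoint, so a point lies in at most two members of a family. If two intervals intersect, one contains the left endpoint of the other. Hence there are $O(N+N')=O(N')$ intersecting pairs from the two families, and a merge finds them.

Each intersecting pair specifies $a_1,a_2,b_1$, and (7) then gives $b_2$. Every balanced pair is obtained, because $\omega\in J_0\cap J_1$. Over all $p$, the time is $O(M'N')$. ∎

Lemma 11 evaluates each listed pair in constant time. Together with Lemmas 1, 3 and 8, this gives the following.

**Theorem 3.** *On a uniform $M\times N$ mesh with arbitrary nonnegative weights, an optimal two-median can be found deterministically in $O(MN)$ time and space.*

## 5. INSTANCES WITH MANY OPTIMAL SOLUTIONS

By Lemmas 1, 3, 6 and 7, every instance has $O(\min\{m^2,nr\})$ isolated optimal pairs. To show that this order is attained, we first realize a class of functions as two-median costs. A *kink* of a piecewise linear function is a point where its slope changes.

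**Lemma 9.** *Let $S>0$ and $\mathcal B=[0,S_1]\times[0,S_2]\times[0,S_3]$ with $0\le S_1,S_2,S_3\le S$. Let*
$$f(\alpha,\beta,\gamma)=A(\alpha)+B_1(\beta)+B_2(\gamma)-P(\alpha-\beta+\gamma)-Q(\alpha+\beta-\gamma)-C(\alpha+\beta+\gamma),$$
*where all six functions are convex and piecewise linear. Suppose that the kinks of $A,B_1,B_2$ lie in $[0,S]$, those of $P,Q$ lie in $[-3S,3S]$, and each kink of $C$ is given as $z'+z''$ with $z'\in Z'$ and $z''\in Z''$, where $Z',Z''\subset[0,3S]$.*

*Then we can build in linear time an instance whose optimal pairs are exactly the pairs*
$$s_1=(\alpha,\beta),\qquad s_2=(10S,\ 4S+\gamma)\tag{8}$$
*for which $(\alpha,\beta,\gamma)$ minimizes $f$ on $\mathcal B$. Apart from $O(1)$ requests, columns and rows, the instance uses at most:*

- *one request per kink;*
- *one column per kink of $A,P,Q$ and per element of $Z'$;*
- *one row per kink of $B_1,B_2$ and per element of $Z''$.*

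**Proof.** A convex piecewise linear function of $t$ is an affine function plus a positive combination of the terms $|t-z|$, where $z$ runs over its kinks. For pairs (8) with $(\alpha,\beta,\gamma)\in\mathcal B$, a unit request has the following cost, up to an affine function of $(\alpha,\beta,\gamma)$.

| Position | Cost |
|---|---|
| $(z,\ 0)$ | $\lvert\alpha-z\rvert$ |
| $(0,\ z)$ | $\lvert\beta-z\rvert$ |
| $(10S,\ 4S+z)$ | $\lvert\gamma-z\rvert$ |
| $(7S+z/2,\ 0)$ | $-\frac12\lvert\alpha-\beta+\gamma-z\rvert$ |
| $(3S+z/2,\ 5S)$ | $-\frac12\lvert\alpha+\beta-\gamma-z\rvert$ |
| $(5S+z'/2,\ 2S+z''/2)$ | $-\frac12\lvert\alpha+\beta+\gamma-z'-z''\rvert$ |

In the first three lines the nearest median is fixed. In the last three, the distances $d_1,d_2$ to the medians are affine on $\mathcal B$, and the expression inside the absolute value is $d_2-d_1$. The entries follow from $2\min\{d_1,d_2\}=d_1+d_2-|d_2-d_1|$.

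Thus one weighted request per kink realizes $f$ up to an affine function. Requests at the corners of $[0,S]^2$ have costs with linear parts $\pm\alpha\pm\beta$. Requests at $(10S,4S)$ and $(10S,5S)$ have linear parts $\pm\gamma$. With nonnegative weights at these six points we cancel the unwanted linear part.

Let $W_0$ be the total weight so far. Add *anchors* of weight $K=15W_0+1$ in two groups: $(0,0),(S_1,S_2)$ and $(10S,4S),(10S,4S+S_3)$. On $\mathcal B$ they add a constant, and the pair with $\alpha=\beta=\gamma=0$ costs at most $3SK+15SW_0<4SK$.

A median serving anchors of both groups pays at least $9SK$. So in an optimal pair each group is served by its own median. Suppose a median lies at distance $\delta>0$ from the box spanned by its two anchors. Moving it to that box saves $2K\delta$ on the anchors and adds at most $W_0\delta$ elsewhere. Hence every optimal pair has the form (8) with $(\alpha,\beta,\gamma)\in\mathcal B$. ∎

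**Theorem 4.** *Let $n,\varphi,\tau$ be positive integers with $\tau\le\min\{n,\varphi\}$. The following hold for weighted instances on nonuniform meshes with $O(n\varphi)$ columns, $O(n)$ rows and $O(n\varphi\tau)$ requests.*

*(a) Some such instance has exactly $n^2\varphi\tau$ optimal pairs.*

*(b) Given integer sequences $\xi,\eta,\zeta$, computing*
$$\min\{\xi_k+\eta_l+\zeta_{k+l}:\ 0\le k<n\varphi,\ 0\le l<n\tau\}\tag{9}$$
*reduces in $O(n\varphi\tau)$ time to solving one such instance.*

**Proof.** Let $\|z\|_\lambda$ be the distance from $z$ to the nearest multiple of $\lambda$. Define the convex piecewise linear function
$$E_\lambda(z)=z^2-\|z\|_\lambda^2=\max_{\nu\in\mathbb Z}\,(2\nu\lambda z-\nu^2\lambda^2).$$
Put $\Lambda=2n$ and $S=\Lambda\tau$. The *grid* consists of the points
$$\alpha=\Lambda t',\qquad \beta=i+h/\varphi,\qquad \gamma=\Lambda t+j,$$
with integers $0\le t,t'<\tau$, $0\le i,j<n$ and $0\le h<\varphi$. Let $\mathcal B$ be its bounding box. We choose the six functions as follows.

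- $A$, $B_1$ and $B_2$ linearly interpolate $4\alpha^2$, $\beta^2+E_1(\beta)$ and $2\gamma^2+2E_\Lambda(\gamma)$ at the grid values of their variables.
- $C$ linearly interpolates $z^2$ at the multiples of $1/(2\varphi)$ in $[0,3S]$.
- $P=E_{2\Lambda}$ on $[-3S,3S]$.
- $Q(z)=\max\{2\nu z-\nu^2:\nu\in\mathbb Z,\ |\nu|\le n\}$. Thus $Q\le E_1$, with equality on $[-n,n]$.

Write each kink of $C$ as a multiple of $n$ plus a remainder in $[0,n)$. Then $|Z'|=O(\tau)$ and $|Z''|\le 2n\varphi$. Lemma 9 gives $O(n+\tau)$ columns, $O(n\varphi+n\tau)$ rows and $O(n\varphi\tau)$ requests. Exchanging the axes gives the stated sizes.

*Values on the grid.* Put $J=\gamma-\alpha$. At a grid point,
$$\|\alpha+\beta-\gamma\|_1=\|\beta\|_1,\qquad \|\gamma\|_\Lambda=\|J\|_\Lambda,\qquad \|\alpha-\beta+\gamma\|_{2\Lambda}=\|J-\beta\|_{2\Lambda}.$$
Substituting these and expanding the squares gives
$$f\ge 2E_\Lambda(J)-E_{2\Lambda}(J-\beta),\tag{10}$$
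with equality if $|J-\beta|\le n$. If $t=t'$, then $0\le J<n$ and $|J-\beta|<n$, so $f=0$.

If $t\ne t'$, then $|J|>\Lambda/2$, so $E_\Lambda(J)>0$. Since $0\le\beta<\Lambda/2$, every integer $\nu\ge1$ satisfies
$$4\nu\Lambda|J-\beta|-4\nu^2\Lambda^2<4\nu\Lambda|J|-2\nu^2\Lambda^2\le2E_\Lambda(J).$$
The value $E_{2\Lambda}(J-\beta)$ is either $0$ or one of these left-hand sides, so (10) gives $f>0$. All grid values of $f$ are multiples of $1/\varphi^2$, and hence $f\ge1/\varphi^2$.

*Proof of (a).* On each cell of the grid, $f$ is concave. So $f\ge0$ on $\mathcal B$, and a zero off the grid would force $f$ to vanish on a whole face of positive dimension, hence on an edge.

Along an edge, $\alpha+\beta+\gamma$ changes by at least $1/\varphi$ and so passes through a kink of $C$. The other terms of $f$ are concave along the edge, so $f$ is not affine there. The zeros of $f$ are therefore exactly the $n^2\varphi\tau$ grid points with $t=t'$.

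*Proof of (b).* Let $H\ge1$ bound the absolute values of the entries, and put $\varepsilon=1/(10H\varphi^2)$. Change the interpolated values as follows.

- Add $\varepsilon\xi_{nh+i}$ to $B_1(i+h/\varphi)$.
- Add $\varepsilon\eta_{nt+j}$ to $B_2(\Lambda t+j)$.
- Subtract $\varepsilon\zeta_{n(h+t)+s}$ from $C(2\Lambda t+s+h/\varphi)$, for $0\le s\le 2n-2$. These arguments are distinct for distinct $(t,s,h)$.

Interpolation nodes are at least $1/(2\varphi)$ apart. Before the change, the slope rose by at least $1/\varphi$ at each interior node. The change alters that rise by at most $8\varepsilon H\varphi<1/\varphi$, so all functions remain convex.

The minimum of $f$ is still attained on the grid, where each value changes by at most $3\varepsilon H<1/(2\varphi^2)$. It is therefore attained at a point with $t=t'$. At such a point $f=\varepsilon(\xi_k+\eta_l+\zeta_{k+l})$, with $k=nh+i$ and $l=nt+j$. So evaluating $f/\varepsilon$ at an optimal pair gives (9). ∎

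Given $n\le m\le r\le mn$, take $\varphi=\lfloor m/n\rfloor$ and $\tau=\min\{\varphi,\lfloor r/m\rfloor\}$. Part (a) gives $\Omega(\min\{m^2,nr\})$ isolated optimal pairs with $O(m)$ columns, $O(n)$ rows and $O(r)$ requests. In terms of $m$, $n$ and $r$, our bound on the number of candidates is thus tight.

This is not a lower bound on the time needed to find one optimum. Part (b) shows what a faster algorithm would imply. Taking $\varphi=\tau=1$, an $O(r^\rho)$ algorithm for weighted instances, with $\rho\ge1$, would solve the decision version of $(\min,+)$-convolution [2] on sequences of length $n$ in $O(n^\rho)$ time. That problem now has truly subquadratic algorithms [1], so the reduction does not exclude a further polynomial improvement.

## 6. RANGE QUERIES ON MESHES

It remains to justify the query bounds. The first routine is a weighted, batched form of the range selection method of Gfeller and Sanders [6] and of Gagie, Puglisi and Turpin [4].

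**Lemma 10.** *A batch of $O(r)$ sum and select queries can be answered in $O(r\log m)$ time and $O(r)$ space.*

**Proof.** Treat each combination of slab direction and key separately. List the requests in order of the slab coordinate, so that binary search turns each slab into a contiguous range. Also give the requests distinct ranks in key order. Select queries with infinite answers are settled at once from the weight of the slab.

Split the list, preserving its order, into the half with lower ranks and the half with higher ranks. For every prefix of the list, compute the number and the moments of its lower-half elements. In constant time, these give the image of a query range in either half and the moments of its lower-half portion.

Each query descends into one half.

- If the whole lower half meets the key bound of a sum query, the query adds the moments of its lower portion and enters the upper half. Otherwise it enters the lower half.
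- If the lower portion has enough weight for a select query, the query enters the lower half. Otherwise it subtracts that weight from its threshold and enters the upper half.

We recurse down to single requests, where the answers are immediate. There are $O(\log r)$ levels, each taking $O(r)$ time. Processing one level at a time and discarding the previous one uses $O(r)$ space. ∎

For uniform meshes we use table lookup, as in [7, Lemma 12].

**Lemma 11.** *In a copy of a uniform $M\times N$ mesh, after $O(MN)$ preprocessing time and space, the cost of any vertex pair in normal position can be computed in constant time.*

**Proof.** Two-dimensional prefix sums give the moments of all rectangles. By Lemma 2, it remains to find the moments of $L$, from which those of $R$ follow.

If the copy has $N$ columns, tabulate the moments of $\{x\le a,\ x+y\le v\}$ for integers $0\le a\le N$ and $0\le v\le M+N$. Each entry is the entry for $a-1$ plus a prefix of column $a$, so the table takes $O(MN)$ time. The moments of $L$ then follow from (1).

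Otherwise the copy has $N$ rows, and we tabulate $\{y\le b,\ x+y\le v\}$ in the same way. We then write $L$ as the disjoint union of the requests in
$$\{y<b_1,\ x\le p\},\qquad \{b_1\le y\le b_2,\ x+y\le c\},\qquad \{y>b_2,\ x\le q\}.\qquad ∎$$
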